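# UNFOLDING OVERLAPPING SPHERES FROM LINEAR SECTIONS: EXACT LOCAL MINIMAX RISK AND A HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spheres with Poisson distributed centres overlap, so a line through the medium shows clumps of chords rather than single chords. Unfolding of a bounded diameter distribution from the clumps on a line of length $n$ is studied, with the density of the medium fixed or growing with $n$. The local minimax $L^2$ risk for diameters up to $z$ is found with its exact constant, over Sobolev-type balls of smoothness $a>1/2$ with a positive centre. It is assumed that two points at distance $z$ are both uncovered with probability at least $n^{-1+\epsilon}$. A spectral estimator with a renewal-type correction attains the bound. If the density is proportional to $\log n$ and the uncovered volume fraction is $n^{-r}$, $1/2<r<1$, a critical diameter appears. Two populations are then asymptotically indistinguishable if and only if they coincide below it and have, per unit volume, the same number, total surface area and total volume of the remaining spheres.

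*Key words and phrases:* Boolean model, ill-posed inverse problem, Pinsker constant, regenerative set, Spektor-Lord-Willis problem, stereology.

## 1. Introduction

Let spheres with diameters in $(0,1]$ be scattered in $\mathbb R^3$ according to a Poisson process, with $(4/\pi)\,c\,Q(dx)$ centres per unit volume for diameters in $dx$. The finite measure $Q$ is unknown, and $c\ge1$ is a given scale factor. The spheres cut chords from a fixed line. Per unit length of the line, the chord lengths have intensity

$$h(t)=2ct\,Q((t,1]).\tag{1.1}$$

Recovering $Q$ from the chords is the Spektor-Lord-Willis (SLW) problem. The line is inspected over a length $n\to\infty$, and $c=c_n$ may depend on $n$.

Dudek and Szkutnik (2008), henceforth DS08, diagonalized the operator in (1.1) and constructed an estimator with risk of order $n^{-2a/(2a+3)}$ over classes of smoothness $a$. Szkutnik (2010) removed a logarithmic gap in their lower bound. Wavelet estimators were studied by Ćmiel (2012), and kernel estimators and confidence bands by Ćmiel, Szkutnik and Wojdyła (2018). In this line of work each chord is measured separately. However, the Poisson assumption forces the spheres to overlap. An instrument that only tells the two phases apart records the union of the chords, whose components are called clumps. We ask how much of the SLW theory survives for such data, assuming that the lengths are recorded exactly.

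The union of the spheres is a Boolean model (Hall (1988), Molchanov (1997)). Two points at distance $t$ are both uncovered with probability $e^{-cL(t)}$, where

$$L(t)=\int\Big\{\tfrac23x^3+x^2(t\wedge x)-\tfrac13(t\wedge x)^3\Big\}Q(dx).\tag{1.2}$$

In particular, the porosity, or uncovered volume fraction, is $\theta=e^{-cL(0)}$. It is well known that $L$ determines $Q$ (see, e.g., Gille (1995)). Hug, Last, Pawlas and Weil (2014) estimated the radius distribution from distances to the nearest spheres and from their radii, which a linear section does not show. Clumps are also the busy periods of an $M/G/\infty$ queue. Bingham and Pitts (1999) and Hall and Park (2004) used them to estimate, respectively, the distribution and the density of the service time, and Goldenshluger (2016) studied the maximal risk for queue-length data. We are not aware of exact minimax results for clump data, nor of results on unfolding when $\theta\to0$.

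The answer has two parts. As long as $ne^{-cL(z)}$ grows like a power of $n$, the diameters up to $z$ can be unfolded. Under smoothness and positivity assumptions we find the exact local minimax risk. Up to a logarithmic factor, it is the DS08 rate with $n$ replaced by $ne^{-cL(z)}$. For $z=1$ this is $n\theta^2$, although the number of observed clumps is of order $cn\theta$.

Beyond the diameter at which $ne^{-cL}=1$, which we call the horizon, unfolding breaks down. For $c=\log n$ we determine exactly what remains visible: the moments of orders $0$, $2$ and $3$ of the hidden part of $Q$. The mean diameter is therefore lost.

Section 2 describes the clump length distribution and the classes of functions. In Section 3 the Fisher information is estimated and the lower bound is derived. The estimator is constructed and shown to attain that bound in Section 4, and Section 5 deals with the horizon. Three technical lemmas are proved in the Appendix.

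## 2. Clump Lengths, Noise Level and Classes of Functions

The left ends and the lengths of the chords form a Poisson process with intensity $ds\,h(t)dt$. Put

$$H(t)=\int_t^\infty h=cL'(t),\qquad \lambda=H(0),\qquad F(t)=\lambda-H(t).$$

The function $L$ is concave and nondecreasing, and equals $2L(0)$ on $[1,\infty)$. Given that $0$ is uncovered, $t$ is uncovered with probability $p(t)=e^{-cL(t)}/\theta=\exp(-\int_0^tH)$. Thus $p=\theta$ on $[1,\infty)$, and

$$p(s)p(t)\le p(s+t),\qquad p'=-Hp,\qquad p''=(H^2+h)p.\tag{2.1}$$

We use the following classical facts (Kingman (1972), Hall (1988, Chap. 2)). The half-line starts with a covered stretch of length $Z_0\ge0$, after which gaps $G_i$ and clumps $Z_i$ alternate. All these lengths are independent. The gaps are exponential with rate $\lambda$, and $\mathrm E(G_i+Z_i)=1/(\theta\lambda)$. Write $k/\lambda$ for the common density of the $Z_i$, $i\ge1$, and $\bar k(t)=\int_t^\infty k$. Then $Z_0$ has an atom $\theta$ at zero and density $\theta\bar k$. Conditioning on the last uncovered point before $t$, and then differentiating twice, gives

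$$p+p*\bar k=1,\qquad p'+\lambda p-k*p=0,\qquad k=p''+\lambda p'-p'*k,\tag{2.2}$$

where $*$ is convolution on $[0,\infty)$.

Let $S_1,S_2$ have density $h/F(t)$ on $[0,t]$, independently of each other and of the chords. Denote by $\omega(t)$ the probability that $[0,t]$ is covered by $[0,S_1]$, $[t-S_2,t]$ and the chords contained in $[0,t]$.

**Proposition 1.** *The density $k$ exists, and $k=p\beta$ with $\beta=h+F^2\omega$.*

**Proof.** The ends of a clump $[s,s+t]$ belong either to one chord, which has intensity $h(t)\,ds\,dt$, or to two chords shorter than $t$, which has intensity $F(t)^2ds\,dt$. No other chord may contain $s$ or $s+t$, and this has probability $\theta p(t)$. In the second case the remaining chords inside $[s,s+t]$ must also complete the cover. They are independent of those containing an end point. By the Mecke formula, clumps have intensity $\theta p(t)\beta(t)\,ds\,dt$. Since clumps start at rate $\theta\lambda$, the claim follows. ∎

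We need bounds that are uniform in $c$. For $0<\tau<1$, let $\mathcal Q_\tau$ be the convex set of measures with $Q((0,1])\le1/\tau$ and $Q((\tau,1])\ge\tau$. Constants implied by $\lesssim$ and $\asymp$ may depend on $\tau$ and on other fixed quantities, but never on $n$ or $c$.

**Lemma 1.** *For $Q\in\mathcal Q_\tau$ and $c\ge1$ there is a number $\gamma$, with $c\theta\lesssim\gamma\lesssim1$, such that:*

a. *$k(t)\lesssim c^2p(t)e^{-\gamma t}$ for $t>0$, and $k(t)\asymp c^2p(t)e^{-\gamma t}$ for $t\ge\tau$;*

b. *$\int_0^\infty(1+\gamma t)^ik(t)dt\lesssim c$ for each fixed $i\ge0$;*

c. *$(k*k)(t)\lesssim c(1+\gamma t)k(t)$ for $t\ge\tau$.*

*Moreover, $\omega\to1$ uniformly on $[\tau,1]$ as $c\to\infty$.*

The local noise level of the problem will turn out to be

$$\Sigma(t)=\frac{k(t)}{c^2n\theta\,p(t)^2}=\frac{h(t)+F(t)^2\omega(t)}{c^2n}\,e^{cL(t)}.\tag{2.3}$$

It replaces the variance density $h/(c^2n)$ of separately measured chords. By Lemma 1, $\Sigma\lesssim e^{cL}/n$ on $[0,1]$ and $\Sigma\asymp e^{cL}/n$ on $[\tau,1]$.

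As in DS08, write $Q(dx)=f(x)\,x\,dx$, and let $\|\cdot\|$ be the norm of $L^2([0,1],x\,dx)$. Then $h(t)=ct(\mathcal Kf)(t)$, with $(\mathcal Kf)(t)=2\int_t^1f(x)x\,dx$. Throughout, $j$ stands for $2\nu+1$, $\nu=0,1,\dots$. By Proposition 1 of DS08, $\mathcal K\phi_\nu=b_\nu\psi_\nu$, where

$$b_\nu=\frac2{\pi j},\qquad\phi_\nu(x)=2\sin\frac{\pi jx^2}2,\qquad\psi_\nu(t)=2\cos\frac{\pi jt^2}2,$$

and both systems are orthonormal bases. Put $\|f\|_a^2=\sum_\nu j^{2a}\langle f,\phi_\nu\rangle^2$.

**Assumption A.** The numbers $a>1/2$, $C>0$ and $z\in(0,1]$ are fixed. A fixed function $f_*$ has $\|f_*\|_a<\infty$, so that it is continuous, and it is positive on $(0,1]$. With an asterisk marking quantities computed from $f_*$,

$$\limsup_{n\to\infty}\ \frac{c_nL_*(z)}{\log n}<1.\tag{2.4}$$

Condition (2.4) holds for every constant $c$. With $\delta=(\log n)^{-2}$, the class of functions and the risk are

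$$\mathcal F_n=\{f\ge0:\ \|f-f_*\|_a\le C,\ \|f-f_*\|\le\delta\},\qquad M(\tilde f,f)=\mathrm E_f\int_0^z(\tilde f-f)^2x\,dx.$$

The class in DS08 is centred at $f_*=\phi_0$. We localize because the noise level depends on $f$. Define

$$\varepsilon^2=2\int_0^z\Sigma_*(t)dt,\qquad m^{2a+3}=\frac{8(a+3)(2a+3)C^2}{a\pi^2\varepsilon^2},\qquad R_n=\frac{2a+3}3\,C^2m^{-2a}.\tag{2.5}$$

Also put $N=ne^{-cL_*(z)}$ and $z'=\min(z+\delta,1)$.

**Lemma 2.** *Under Assumption A, $1/(cN)\lesssim\varepsilon^2\lesssim1/N$. Uniformly over $f\ge0$ with $\|f-f_*\|\le\delta$,*

$$c\sup|L-L_*|\to0,\qquad\sup_{[\tau,1]}|\Sigma/\Sigma_*-1|\to0,\qquad\sup_{[0,z']}\Sigma\lesssim1/N,\qquad2\int_0^{z'}\Sigma\sim\varepsilon^2.$$

Under Assumption A, $c=O(\log n)$, while $n\theta_*$, $N$, $m$ and $N/m^2$ grow at least as positive powers of $n$. The letter $\Lambda$ will denote a fixed power of $\log n$, which may change from line to line.

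A smooth function $\kappa=\kappa_n$ on $[0,1]$ is called a *window* if it is constant on a fixed neighbourhood of $0$, constant near $1$, and bounded by $\Lambda$ together with each of its derivatives. Let $\mathcal D\psi_\nu=j^ab_\nu^{-1}\psi_\nu$, so that $\|\mathcal D\mathcal Kf\|=\|f\|_a$. Let $\Pi$ be the projection onto the span of the $\psi_\nu$ with $j\ge\sqrt m$.

**Lemma 3.** *For a window $\kappa$ and $T=\mathcal D\kappa-\kappa\mathcal D$,*

$$\|\Pi Tg\|+\|T\Pi g\|\le\Lambda m^{-1/2}\|\mathcal Dg\|.$$

*If $\kappa$ vanishes near $0$ and $1$, then $\|\mathcal D(\kappa\sum e_\nu\psi_\nu)\|^2$ and $\|\mathcal D(\kappa\sum e_\nu\phi_\nu)\|^2$ are at most $\Lambda\sum j^{2a+2}e_\nu^2$.*

## 3. Lower Bounds for the Risk

We only use perturbations of $Q$ that leave $L$ unchanged on $[0,\tau]$. They do not change $\theta$, $\lambda$, or the values of $L$ on $[1,\infty)$. For example, for $\ell\in C_0^\infty(0,1)$ put

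$$f[\ell]=\frac1{2t}\Big(\frac{\ell''}t\Big)'.\tag{3.1}$$

Then $\mathcal Kf[\ell]=-\ell''/t$, so adding $f[\ell]$ to $f$ adds $c\ell'$ to $H$ and $\ell$ to $L$.

It is convenient to pass to the experiment $\mathcal E_n$ in which one observes $Z_0$ and the first $\lceil(1+\delta)n\theta\lambda\rceil$ pairs $(G_i,Z_i)$. By Lemma 1, $\operatorname{Var}(G_i+Z_i)\lesssim(\theta\lambda)^{-2}$. Chebyshev's inequality gives

$$\mathrm P(\text{the data of }\mathcal E_n\text{ do not determine the section }[0,n])\lesssim\frac1{\delta^2n\theta}.\tag{3.2}$$

**Lemma 4.** *Let $Q$ move along a line segment in $\mathcal Q_\tau$, and let the derivative $\ell$ of $L$ along the segment vanish on $[0,\tau]$. If $n\theta\to\infty$, the Fisher information $I$ of $\mathcal E_n$ satisfies, uniformly,*

$$I^{1/2}\le(1+o(1))\Big(\int_\tau^1\frac{\ell''^2}\Sigma\Big)^{1/2}+O(1)\Big(\int_\tau^1\frac{c^2\ell'^2+c^4\ell^2}\Sigma\Big)^{1/2}.$$

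**Proof.** A dot denotes differentiation along the segment. The last equation in (2.2) is a Volterra equation, so $k$ is continuously differentiable along the segment, locally uniformly in $t$. The function $\dot p=-cp\ell$ is supported in $[\tau,1]$ and has a Lipschitz derivative.

Extend all functions by zero to $t<0$, and put $\mathcal Tq=(\partial+\lambda)q-k*q$. By (2.2), $\mathcal Tp$ is the unit mass at zero. Hence $\mathcal T\dot p=\dot k*p$, and a second application of $\mathcal T$ gives

$$\dot k=(\partial+\lambda)^2\dot p-2k*(\partial+\lambda)\dot p+k*k*\dot p.\tag{3.3}$$

In particular $\int\dot k=0$, so the scores are centred.

For $q$ supported in $[\tau,\infty)$, let $[q]_i^2=\int(1+\gamma t)^iq^2/k$. The Schwarz inequality gives $(k*q)^2\le(k*k)\,\{k*(q^2/k)\}$. By parts c and b of Lemma 1,

$$[k*q]_i^2\lesssim c\int(1+\gamma t)^{i+1}\{k*(q^2/k)\}\,dt\lesssim c^2[q]_{i+1}^2.$$

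For $q$ supported in $[\tau,1]$, each $[q]_i^2$ is of order $c^{-2}\int q^2/p$. By (2.1),

$$|(\partial+\lambda)\dot p|\lesssim p(c|\ell'|+c^2|\ell|),\qquad|(\partial+\lambda)^2\dot p+cp\ell''|\lesssim p(c^2|\ell'|+c^3|\ell|).$$

Substitution in (3.3) yields

$$[\dot k+cp\ell'']_1^2\lesssim\int p\,(c^2\ell'^2+c^4\ell^2).\tag{3.4}$$

The gaps carry no information, and the clumps carry $(1+o(1))\,n\theta[\dot k]_0^2$. The information in $Z_0$ is

$$\theta\int_0^\infty\frac{(\int_t^\infty\dot k)^2}{\bar k(t)}\,dt\le\theta\int_0^\infty\frac{t\,\dot k^2}k\,dt\lesssim[\dot k]_1^2,$$

which lacks the factor $n\theta$. Finally, $n\theta[cp\ell'']_0^2=\int\ell''^2/\Sigma$, and $n\theta p\asymp1/\Sigma$ on $[\tau,1]$. The lemma follows from (3.4) and the triangle inequality. ∎

We also need the matrix van Trees inequality (van Trees (1968); see also Gill and Levit (1995)).

**Lemma 5.** *Let the data density be continuously differentiable in $\xi\in\mathbb R^d$, with centred scores and bounded information matrix $I(\xi)$. Let $\xi$ have a smooth, compactly supported product prior with finite information matrix $I_0$. Then $\mathrm E(\hat\xi-\xi)(\hat\xi-\xi)^T\ge(\mathrm EI(\xi)+I_0)^{-1}$ for every square integrable estimator $\hat\xi$.*

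Its use for bounds of Pinsker (1980) type follows Belitser and Levit (1995). The idea of letting the prior variance follow the local noise level is taken from heteroscedastic regression (Efromovich and Pinsker (1996)).

**Proposition 2.** *Under Assumption A, $\ \inf_{\tilde f}\sup_{f\in\mathcal F_n}M(\tilde f,f)\ge(1-o(1))R_n$, where the infimum is over all estimators.*

**Proof.** Fix a small $\tau<z/2$. Below, $K$ denotes constants that do not depend on $\tau$.

*The window.* Let $J$ be the interval of those $t\in[\tau,z]$ for which $e^{cL_*(t)}\ge\delta e^{cL_*(z)}$. Since $L_*$ increases, the integral of $\Sigma_*$ over $[0,\tau]$ is at most $K\tau\varepsilon^2$. Its integral over $[\tau,z]\setminus J$ is $O(\delta/N)=o(\varepsilon^2)$.

On $J$, the function $\Sigma_*/\varepsilon^2$ lies between $1/\Lambda$ and $\Lambda$. It also has Lipschitz constant $\Lambda$ there, because (2.1), (2.2) and the boundedness of $f_*$ give $|k_*'|\le\Lambda p_*$ on $[0,1]$. Cut off $\{\Sigma_*/(t\varepsilon^2)\}^{1/2}$ near the ends of $J$ and mollify it, both on scales that are sufficiently high negative powers of $\log n$. After multiplication by $1-\delta$, this gives, for large $n$, a window $\kappa$ supported inside $J$ with

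$$t\kappa^2\le\Sigma_*/\varepsilon^2,\qquad1-K\tau\le2\|\kappa\|^2\le1.\tag{3.5}$$

*The perturbations.* All sums in this proof run over $\tau m\le j<m$. Put $\ell_\nu=\kappa\psi_\nu/(\pi^2j^2t)$. Since $\psi_\nu'=-\pi jt\phi_\nu$ and $\phi_\nu'=\pi jt\psi_\nu$,

$$-\ell_\nu''/t=\mathcal Kf[\ell_\nu]=\kappa\psi_\nu+\cdots,\qquad b_\nu f[\ell_\nu]=\kappa\phi_\nu+\cdots.\tag{3.6}$$

The dots stand for finitely many terms $j^{-i}\tilde\kappa\psi_\nu$ or $j^{-i}\tilde\kappa\phi_\nu$, $i\ge1$, with windows $\tilde\kappa$ that are supported in $J$ and do not depend on $\nu$. Integration by parts shows that $\|\kappa\psi_\nu\|^2$ and $\|\kappa\phi_\nu\|^2$ equal $2\|\kappa\|^2+O(\Lambda/m)$.

*The prior.* Let $f_\xi=f_*+\sum\xi_\nu f[\ell_\nu]$, where

$$\xi_\nu=\sigma_\nu\zeta_\nu,\qquad\sigma_\nu^2=\varepsilon^2\{(m/j)^a-1\}.$$

The $\zeta_\nu$ are i.i.d. with a smooth, symmetric, compactly supported density, with variance $1-\tau$ and Fisher information at most $1+2\tau$. By (2.5) and (3.6), on the whole support of the prior,

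$$\|f_\xi-f_*\|\le\Lambda m^{-a},\qquad\sup|f_\xi-f_*|\le\Lambda m^{1/2-a}.\tag{3.7}$$

Hence $f_\xi\ge0$ and $\|f_\xi-f_*\|\le\delta$ for large $n$. By Lemma 3,

$$\|f_\xi-f_*\|_a=\Big\|\kappa\sum j^ab_\nu^{-1}\xi_\nu\psi_\nu\Big\|+o(1).$$

The square of the last norm is a nonnegative quadratic form in $\zeta$, whose matrix has operator norm at most $\Lambda/m$. Its trace is at most $(1+o(1))\sum j^{2a}b_\nu^{-2}\sigma_\nu^2\le C^2+o(1)$, by (2.5) and a Riemann sum. The form therefore has mean at most $(1-\tau)C^2+o(1)$ and variance at most $\Lambda/m$. Thus $\mathrm P(f_\xi\notin\mathcal F_n)\le\Lambda/m$.

Any estimator may be projected onto the $L^2$ ball in (3.7), after which its loss at $f_\xi$ is at most $\Lambda R_n$. In view of (3.2), the minimax risk is at least the Bayes risk in $\mathcal E_n$, minus $o(R_n)$.

*The Bayes risk.* Let $\ell=\sum e_\nu\ell_\nu$ with $\sum e_\nu^2=1$. By (3.5),

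$$\int\frac{t^2\kappa^2(\sum e_\nu\psi_\nu)^2}{\Sigma_*}\,dt\le\varepsilon^{-2}.$$

By orthonormality, the contribution of the dots in (3.6) to $\ell''$ has norm at most $\Lambda/m$, and so have $\ell'$ and $\ell$. Also, $1/\Sigma_*\le\Lambda\varepsilon^{-2}$ on $J$. Lemmas 2 and 4 show that all eigenvalues of $I(\xi)$ are at most $(1+o(1))\varepsilon^{-2}$.

The Bayes estimator is $f_{\hat\xi}$, with $\hat\xi$ the posterior mean. Its risk is the trace of the product of $\mathrm E(\hat\xi-\xi)(\hat\xi-\xi)^T$ and the Gram matrix of the $f[\ell_\nu]$. By Lemma 5, for large $n$, this is at least

$$\sum\frac{\|f[\ell_\nu]\|^2}{(1+2\tau)(\varepsilon^{-2}+\sigma_\nu^{-2})}\ge(1-K\tau)\,\varepsilon^2\sum b_\nu^{-2}\{1-(j/m)^a\}\ge(1-K\tau)\frac{a\pi^2\varepsilon^2m^3}{24(a+3)}.$$

The last fraction equals $R_n$, and $\tau$ is arbitrarily small. ∎

## 4. The Estimator and its Risk

The estimator first removes the overlaps by solving an empirical version of (2.2). It then damps the singular coefficients, as in DS08.

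Let $V$ be the uncovered length in $[0,n-1]$. Let $\hat k$ be the measure that puts mass $1/V$ at the length of each clump starting in $(0,n-1]$. Its tail $\hat k((t,\infty))$ is observable for $t\le1$. Define $\hat p$ and $\hat H$ on $[0,1]$ by

$$\hat p(t)+\int_0^t\hat p(t-s)\,\hat k((s,\infty))\,ds=1,\qquad\hat H=-\hat p'/\hat p,$$

with right derivatives. The function $\hat p$ is Lipschitz. It is also positive, being the probability of a gap at $t$ for the alternating process generated by $\hat k$.

If $z=1$, let $\chi\equiv1$. Otherwise let $\chi$ be a decreasing window that equals one on $[0,z]$ and zero on $[z',1]$. With $g=\mathcal Kf$, integration by parts gives

$$g_\nu:=\langle\chi g,\psi_\nu\rangle=\frac1c\Big\{2H(0)+\int_0^1(\chi\psi_\nu)'H\,dt\Big\}.$$

Let $\hat g_\nu$ be the same expression with $\hat H$ in place of $H$, and put

$$\hat f_n=\sum_\nu w_\nu b_\nu^{-1}\hat g_\nu\phi_\nu,\qquad w_\nu=\begin{cases}1,&j<\sqrt m,\\ \{1-(j/m)^a\}_+,&j\ge\sqrt m.\end{cases}\tag{4.1}$$

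As a safeguard, $\hat f_n$ is set to zero if $V=0$, and is projected onto the ball of radius $\log n$ in $L^2([0,z],x\,dx)$. It depends on $f_*$ only through the number $m$.

When the gaps are laid end to end, the positions and lengths of the clumps form a Poisson process with intensity $dv\,k(t)dt$. With $Z_0$ included in its filtration, $V$ is a bounded stopping time, with mean $\bar v=(n-1)\theta$. Let $\Delta(dt)=\hat k(dt)-k(t)dt$. For bounded $\varphi$, optional stopping shows that $X(\varphi)=V\int\varphi\,d\Delta$, taken as zero if $V=0$, satisfies

$$\mathrm EX(\varphi)=0,\qquad\mathrm EX(\varphi)^2=\bar v\int\varphi^2k.\tag{4.2}$$

**Lemma 6.** *Under Assumption A, uniformly over $\mathcal F_n$ and with probability $1-O(n^{-2})$, one has $|V/\bar v-1|\le\Lambda N^{-1/2}$ and*

$$\hat g_\nu-g_\nu=\frac{X(\chi\psi_\nu/p)}{cV}+r_\nu,\qquad\sum_{j<m}r_\nu^2\le\Lambda\Big(\frac1N+\frac{m^3}{N^2}\Big).$$

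*Here $\chi\psi_\nu$ is extended by zero beyond $z'$.*

**Proof.** Put $|q|_p=\sup_{[0,z']}|q|/p$. By (2.1), $|q_1*q_2|_p\le|q_1|_p|q_2|_p$ and $|p'|_p+|p''|_p\le\Lambda$. Working in this norm avoids any loss of powers of $1/\theta$.

Let $d=\Delta((z',\infty))$, $B(t)=\Delta((t,z'])$ and $\eta=N^{-1/2}$. We first show that, with the stated probability,

$$|V/\bar v-1|+|d|+|B|_p\le\Lambda\eta.\tag{4.3}$$

The uncovered lengths in alternate unit intervals are independent and lie in $[0,1]$. Bernstein's inequality and $\bar v\gtrsim N$ give the bound for $V$. For a fixed set $A$, the maximal Bernstein inequality for a Poisson process on $[0,2\bar v]$ gives

$$|X(\mathbf 1_A)|\lesssim\Big(\bar v\log n\int_Ak\Big)^{1/2}+\log n$$

on $\{V\le2\bar v\}$, outside an event of probability $n^{-3}$. Apply this to $(z',\infty)$, and to $(t,z']$ for $t$ in a grid of mesh $1/n$. In the latter case $\int_Ak\lesssim c^2p(t)$ and $\bar vp(t)\gtrsim N$. Monotonicity of $\hat k((t,z'])$ and the bound $k\lesssim c^2p$ take care of the points between the grid points. This proves (4.3).

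By (2.2), the operator $q\mapsto q+\bar k*q$ has the inverse $q\mapsto q+p'*q$. Subtracting the equations for $\hat p$ and $p$, and then differentiating, we get on $[0,z']$

$$\hat p-p=-\hat p*W,\qquad\hat p'-p'=-W-\hat p'*W,\qquad W:=d\cdot p+B+p'*B.$$

Since $|W|_p\le\Lambda\eta\to0$, it follows that $|\hat p-p|_p+|\hat p'-p'|_p\le\Lambda\eta$. Consequently, the function $\hat p-p+p*W=-(\hat p-p)*W$ and its derivative both have $|\cdot|_p$ norm at most $\Lambda\eta^2$. With $y=(p*W)/p$, this gives

$$\hat H-H=-\{\log(\hat p/p)\}'=y'+O(\Lambda\eta^2)$$

uniformly on $[0,z')$. Moreover,

$$y'=\frac Bp+S,\qquad S=d+\frac{p'*B+p'*W+H\cdot(p*W)}p,$$

and $S$ is Lipschitz with $|S'|\le\Lambda\eta$.

The function $\varphi=\chi\psi_\nu$ satisfies $\varphi(0)=2$, $\varphi(z')=0$ and $\int|\varphi'|\lesssim j$. Integration by parts therefore gives

$$c(\hat g_\nu-g_\nu)=\int\frac\varphi p\,d\Delta+\int_0^{z'}\psi_\nu\rho\,dt+O(j\Lambda\eta^2),\qquad\rho=-\chi\Big(\frac{BH}p+S'\Big),$$

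where $|\rho|\le\Lambda\eta$. Split the second integral at $t=1/m$. The parts over $[0,1/m]$ have sum of squares, over $j<m$, at most $\Lambda\eta^2/m$. By Bessel's inequality, the remaining parts have sum of squares at most $\int_{1/m}^{z'}\rho^2dt/t\le\Lambda\eta^2$. The last term contributes $\Lambda m^3\eta^4$. ∎

We can now state the first main result.

**Theorem 1.** *Under Assumption A, with $R_n$ given by (2.3) and (2.5),*

$$\inf_{\tilde f}\sup_{f\in\mathcal F_n}M(\tilde f,f)\ \sim\ \sup_{f\in\mathcal F_n}M(\hat f_n,f)\ \sim\ R_n.$$

**Proof.** By Proposition 2, only an upper bound for $\hat f_n$ is needed. Since $R_n\gtrsim n^{-2a/(2a+3)}$, the exceptional event of Lemma 6 contributes $o(R_n)$. On its complement we may ignore the projection, which does not increase the loss.

The function $\mathcal K^{-1}(\chi g)=\sum b_\nu^{-1}g_\nu\phi_\nu$ equals $f$ on $[0,z]$. It is thus enough to bound the distance of (4.1) from this function on all of $[0,1]$. The main part of the difference is

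$$-\sum(1-w_\nu)b_\nu^{-1}g_\nu\phi_\nu+\sum w_\nu b_\nu^{-1}\frac{X(\chi\psi_\nu/p)}{c\bar v}\,\phi_\nu.\tag{4.4}$$

The first sum has norm at most $m^{-a}\|\Pi\mathcal D(\chi g)\|$. By Lemma 3,

$$\|\Pi\mathcal D(\chi g)\|\le\|f-f_*\|_a+\|\Pi(\chi\mathcal Dg_*)\|+o(1)\le C+o(1),$$

because $\chi\mathcal Dg_*$ converges in $L^2$ and $\Pi$ tends strongly to zero.

By (4.2), the second sum is centred, with expected squared norm

$$\frac n{n-1}\int_0^{z'}\chi^2\,\Sigma\,\sum w_\nu^2b_\nu^{-2}\psi_\nu^2\,dt.$$

Here $\psi_\nu^2=2+2\cos(\pi jt^2)$. By Abel summation, the cosines contribute $O(\min\{m^3,m^2/\sin(\pi t^2)\})$ to the inner sum, and this bound integrates to $O(m^{5/2})$. By Lemma 2, the variance is at most

$$(1+o(1))\,\varepsilon^2\sum w_\nu^2b_\nu^{-2}\sim\frac{a^2\pi^2\varepsilon^2m^3}{12(a+3)(2a+3)}=\frac{2a}3C^2m^{-2a}.$$

Hence (4.4) has expected squared norm at most $(1+o(1))R_n$.

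Replacing $\bar v$ by $V$ multiplies the second sum by $1+o(1)$. The terms $r_\nu$ add a function of squared norm at most

$$\Lambda\Big(\frac{m^2}N+\frac{m^5}{N^2}\Big)\le\Lambda\Big(\frac1m+\frac{m^2}N\Big)R_n=o(R_n).$$

The triangle inequality completes the proof. ∎

For constant $c$, $R_n$ is a constant multiple of $n^{-2a/(2a+3)}$. At any fixed porosity, overlapping therefore preserves the DS08 rate, and its cost is given by (2.3). In dense media that cost has a simple form.

**Corollary 1.** *Let Assumption A hold and $c\to\infty$. Then $R_n$ is proportional to $(\varepsilon^2)^{2a/(2a+3)}$, where*

$$\varepsilon^2\sim\frac{2\{L_*'(0)-L_*'(z)\}^2}{cL_*'(z)}\cdot\frac{e^{cL_*(z)}}n\qquad\text{if }z<1,$$

$$\varepsilon^2\sim2\,\Gamma(4/3)\,L_*'(0)^2\Big(\frac3{cf_*(1)}\Big)^{1/3}\frac1{n\theta_*^2}\qquad\text{if }z=1.$$

**Proof.** By Lemma 1, $\beta_*/c^2$ is bounded on $[0,1]$ and tends to $\{L_*'(0)-L_*'(t)\}^2$ uniformly on $[\tau,1]$. Apply Laplace's method to the integral in (2.5). For $z<1$ one has $L_*'(z)>0$. For $z=1$ one has $e^{cL_*(1)}=\theta_*^{-2}$ and $L_*(1)-L_*(t)\sim f_*(1)(1-t)^3/3$. ∎

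## 5. The Horizon

In this section $c=\log n$, so that $\theta=n^{-L(0)}$, and no smoothness is required of $Q$. If $L(0)>1$, the probability of seeing any uncovered point is at most $\theta+n\theta\lambda\to0$. This is the familiar coverage threshold (cf. Janson (1986), Hall (1988)). If $L(0)<1$, the expected number of clumps is of order $n^{1-L(0)}\log n$.

Unfolding nevertheless fails as soon as $L(0)>1/2$. For $1/2<L(0)<1$, the equation

$$L(x^\circ)=1$$

has a unique solution $x^\circ\in(0,1)$, which is the horizon of $Q$.

**Theorem 2.** *Let $c=\log n$. Let $Q_0,Q_1$ be nonzero finite measures on $(0,1]$, with functions $L_0,L_1$ given by (1.2), and let $L_0(0)<1$. Denote by $d_n$ the total variation distance between the two distributions of the observed section $[0,n]$.*

a. *If $L_0\wedge1\ne L_1\wedge1$, then $d_n\to1$. When $L_0(0)\le1/2$, this applies to every $Q_1\ne Q_0$.*

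b. *If $L_0\wedge1=L_1\wedge1$, then $d_n=O((\log n)^{-1/2})$. When $L_0(0)>1/2$ and $x^\circ$ is the horizon of $Q_0$, this applies if and only if*

$$Q_1=Q_0\ \text{ on }(0,x^\circ),\qquad\int_{[x^\circ,1]}x^i\,dQ_1=\int_{[x^\circ,1]}x^i\,dQ_0\quad\text{for }i=0,2,3.\tag{5.1}$$

**Proof.** We first identify the two cases. From (1.2),

$$L(0)=\tfrac23\int x^3dQ,\qquad L'(0)=\int x^2dQ,\qquad L''(t)=-2t\,Q((t,1]).$$

Suppose that $L_0(0)\le1/2$ and $L_0\wedge1=L_1\wedge1$. Both functions are then bounded by $2L_0(0)\le1$, so they are equal and $Q_0=Q_1$. If $L_0(0)>1/2$, monotonicity shows that $L_0\wedge1=L_1\wedge1$ means $L_0=L_1$ on $[0,x^\circ]$. By the last display, this is equivalent to (5.1).

For part a, exchange the indices if necessary, and choose $t\in[0,1]$ with $L_0(t)<L_1(t)\wedge1$. Let $Y$ be the Lebesgue measure of those $s\in[0,n-1]$ for which $s$ and $s+t$ are both uncovered. Then $\mathrm E_iY=(n-1)n^{-L_i(t)}$. The events for two values of $s$ more than $2$ apart are independent, so $\operatorname{Var}_iY\le4\mathrm E_iY$. The event $\{Y>\mathrm E_0Y/2\}$ has probability tending to one under $Q_0$, by Chebyshev's inequality, and to zero under $Q_1$, by Markov's inequality.

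For part b we may assume that $L_0(0)>1/2$. Choose $\tau<x^\circ$ such that the segment joining $Q_0$ and $Q_1$ lies in $\mathcal Q_\tau$. The function $\ell=L_1-L_0$ vanishes on $[0,x^\circ]$ and has a Lipschitz derivative. Hence, with $r=c(t-x^\circ)\ge0$,

$$\ell''^2+c^2\ell'^2+c^4\ell^2\lesssim1+r^4.$$

Every $L$ on the segment is concave, with $L(x^\circ)=1$ and $L(1)=2L_0(0)$. Thus $L(t)\ge1+\alpha(t-x^\circ)$ on $[x^\circ,1]$, where $\alpha=2L_0(0)-1>0$. On that interval $1/\Sigma\lesssim ne^{-cL}\le e^{-\alpha r}$. Lemma 4 now gives

$$I\lesssim\frac1c\int_0^\infty(1+r^4)e^{-\alpha r}dr\lesssim\frac1{\log n}$$

along the whole segment. By the Schwarz inequality, the total variation distance between its end points in $\mathcal E_n$ is at most $\sup I^{1/2}/2$. By (3.2), passing to the section $[0,n]$ adds only a negative power of $n$. ∎

The three integrals in (5.1) are proportional to the number, the total surface area and the total volume of the large spheres per unit volume. The first moment is missing because, for $t\le x$, the integrand in (1.2) has no term linear in $x$. This has the following consequence, which also shows that the constant $1$ in (2.4) cannot be increased.

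**Corollary 2.** *Let $a,C,z,f_*$ be as in Assumption A, but let $c=\log n$ and $L_*(0)<1<L_*(z)$. Then the minimax risk over $\mathcal F_n$ is of order $\delta^2$, which is attained without looking at the data. Further, no estimator of $f$ in $L^2([0,z],x\,dx)$, and no estimator of the mean diameter $\int x\,dQ/\int dQ$, is consistent at every $f\ge0$ with $\|f-f_*\|_a\le C$.*

**Proof.** Let $x^\circ<z$ be the horizon for $f_*$. Take a nonzero $\ell\ge0$ in $C_0^\infty(x^\circ,z)$, so small that $f_1=f_*+f[\ell]$ is nonnegative, $\|f[\ell]\|_a\le C$ and $\|f[\ell]\|\le1$. By Theorem 2b, $f_*$ and $f_1$ are asymptotically indistinguishable. They differ on $[0,z]$ and give the same $\int dQ$, while their first moments differ by

$$-\int_0^1\frac{\ell''(t)}{2t}\,dt=-\int_0^1\frac{\ell(t)}{t^3}\,dt\ne0.$$

This proves the statements on consistency. The information bound in the proof of Theorem 2b also makes $f_*$ indistinguishable from $f_*+\delta f[\ell]\in\mathcal F_n$. The minimax risk is therefore at least of order $\delta^2$, and the constant estimator $f_*$ attains that order. ∎

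As an illustration, take uniformly distributed diameters, $Q(dx)=4\,dx$. Then $L(t)=\tfrac23(1+2t-2t^3+t^4)$, the porosity is $n^{-2/3}$, and $x^\circ\approx0.27$. The section contains of the order of $n^{1/3}\log n$ clumps. Yet about 73% of the spheres lie beyond the horizon, and their sizes can be changed in any way that preserves (5.1) without asymptotically affecting the data.

The borderline case $L(0)=1$ and the risk for $z=x^\circ$ are not covered by these results. We have also not considered binned clump lengths or a data-driven choice of $m$.

## Appendix

**Proof of Lemma 1.** We have $h\le2c/\tau$ everywhere, and $h(t)\ge2c\tau t$ on $[0,\tau]$. Hence $\beta\lesssim c^2$, and $F(t)\asymp c$ for $t\ge\tau$.

Let $\tau\le t\le2$. The cover in the definition of $\omega(t)$ occurs if $S_1,S_2>\tau/2$ and each interval $[i\tau/8,(i+1)\tau/8]\subset[0,t-\tau/2]$ contains the left end of a chord with length in $[\tau/4,\tau/2]$. These are boundedly many independent events, with probabilities bounded away from zero. Thus $\omega\gtrsim1$, and $k\asymp c^2p$ on $[\tau,2]$.

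The same construction, with an arbitrarily small number in place of $\tau$, shows that $\omega\to1$ uniformly on $[\tau,1]$. Indeed, the conditions on $S_1,S_2$ then have probability arbitrarily close to one, and the probabilities of the others tend to one as $c\to\infty$.

The function $-p'$ is nonnegative, is supported in $[0,1]$ and has integral $1-\theta$. Define $\gamma>0$ by $\int_0^1(-p')e^{\gamma t}dt=1$. Since $e^{\gamma t}\ge1+\gamma t$, we get $\gamma\int_0^1(p-\theta)\le\theta$, and so

$$\frac1\gamma\ge\int_0^1\Big(\frac p\theta-1\Big)dt\ge\int_0^1tH(t)\,dt\gtrsim c.$$

In particular $\gamma\lesssim1$. For $t>1$, (2.2) reads $k=(-p')*k$, so $e^{\gamma t}k(t)$ is a weighted average of its own values on $[t-1,t]$. By the comparison principle for Volterra equations with nonnegative kernels, it stays for $t>2$ between its infimum and supremum over $[1,2]$. This proves a.

By a, $c^2\theta/\gamma\asymp\int_1^\infty k\le\lambda\lesssim c$. This gives both $\gamma\gtrsim c\theta$ and b.

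For c, let $t\ge\tau$ and $s\le t/2$. Since $H$ is nonincreasing,

$$\log\frac{p(t)}{p(s)p(t-s)}=\int_0^s\{H(y)-H(t-s+y)\}dy\ge\Big(s\wedge\frac\tau4\Big)\Big\{H\Big(\frac\tau4\Big)-H\Big(\frac\tau2\Big)\Big\}\gtrsim c(s\wedge1).$$

For $s\ge1$ we also have $p(s)p(t-s)=\theta p(t)$. Hence

$$(p*p)(t)\lesssim(c^{-1}+\theta t)\,p(t)\lesssim c^{-1}(1+\gamma t)\,p(t).$$

Together with a, this gives c. ∎

**Proof of Lemma 2.** Since $L_*$ increases and $\beta_*\asymp c^2$ on $[z/2,z]$,

$$\varepsilon^2\asymp n^{-1}\int_0^ze^{cL_*}dt.\tag{A.1}$$

The bounds for $\varepsilon^2$ follow, because $L_*$ is Lipschitz.

If $\|f-f_*\|\le\delta$, then $|h-h_*|$ and $c|L-L_*|$ are $O(c\delta)=o(1)$. For $t\le1$, the two Poisson processes of chords inside $[0,t]$ are within $O(c\delta)$ in total variation. Now $F^2\omega$ is the integral over $[0,t]^2$ of $h(s_1)h(s_2)$ times a covering probability. Therefore $|\beta-\beta_*|\lesssim c^3\delta=o(c^2)$, and

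$$|\Sigma-\Sigma_*|=o(e^{cL_*}/n)\quad\text{uniformly on }[0,1].$$

The remaining claims follow from this, from (A.1), and from $c\{L_*(z')-L_*(z)\}\to0$. In particular, the interval $[z,z']$ contributes only $O(\delta/N)=o(\varepsilon^2)$ to the integral. ∎

**Proof of Lemma 3.** Use the variable $s=t^2$. Series in the $\psi_\nu$ or the $\phi_\nu$ extend to Fourier series in $e^{\mathrm i\pi qs/2}$ with odd $q$, and $\mathcal D$ extends to the multiplier $(\pi/2)|q|^{a+1}$. Extend $\kappa$ by even reflections at $0$ and $1$. It becomes a smooth function of period $2$, whose coefficients $\kappa_l$, with $l$ even, satisfy $\sum|l|^{a+2}|\kappa_l|\le\Lambda$. For odd $q$ and $r$,

$$\big||r|^{a+1}-|q|^{a+1}\big|\lesssim\frac{|r-q|^{a+2}\,|q|^{a+1}}{\max(|q|,|r|)},$$

as is seen by treating $|r-q|\le\max(|q|,|r|)/2$ and the opposite case separately. Thus the coefficients of $Tg$ satisfy

$$|(Tg)_r|\lesssim\sum_q\frac{|r-q|^{a+2}|\kappa_{r-q}|\,|(\mathcal Dg)_q|}{\max(|q|,|r|)}.$$

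Young's inequality gives the first claim, since either projection forces $\max(|q|,|r|)\ge\sqrt m$. Without projections it gives $\|\mathcal D(\kappa g)\|\le\Lambda\|\mathcal Dg\|$, which is the second claim for the $\psi_\nu$. For the $\phi_\nu$, extend $\kappa$ by odd reflections instead, so that the product again has the symmetries of the $\psi_\nu$. ∎
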